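# Mode Sequences That Preserve Structural Controllability of Switched Linear Continuous-Time Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which prescribed sequences of modes can replace free switching in the structural analysis of switched linear continuous-time systems. We call a sequence $n$-universal if every structurally controllable system with $n$ states is controllable along it for almost all parameters and dwell times. We show that a sequence is $n$-universal if and only if it contains as a subsequence, after repeated letters are merged, every word of length $2n-1$ read along a closed walk from the end of a mode-colored path. More generally, we determine the worst-case generic reachable dimension along every sequence. For numerical systems, we prove that $2n-1$ rounds through the modes, each in an arbitrary order, preserve controllability for almost all dwell times, and that this number is sharp for three or more modes. However, with four modes, an $n$-universal sequence can confine a controllable numerical system to dimension $8n/9+O(1)$. Finally, recognizing $n$-universal sequences is coNP-complete when the number of modes is part of the input.

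## I. Introduction

A switched linear system may be controllable although none of its modes is. The classical rank criterion [1] and its structural counterpart [2], [3] decide controllability when the controller can switch freely. On this basis, Pequito and Pappas [4] compute the sparsest actuation that ensures structural controllability. In applications, however, the succession of modes is often dictated by a protocol, a production cycle or a scheduler, and the designer needs to know whether the actuation remains adequate.

Remark 2 in [4] observes that the structural criterion is invariant under permutations of the modes, and concludes that their order is immaterial. The remark has since been invoked to deal with forbidden transitions [5]. It is correct as a statement about the set of available modes, but a controlling sequence cannot in general be reordered, even in the example of [4] (see Section V). This suggests the question studied here: *for exactly which mode sequences does the free-switching criterion remain valid?*

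Earlier work mostly designs a sequence for a given system. A single controlling sequence always exists [1], [6], and the tight bound on its length in terms of $n$ alone is $n(n+1)/2$; see [7] and the account in [8], which treats discrete time. For periodic signals, a number of periods linear in $n$ is known to suffice, see for instance [9]. These results rely on choosing the order or on repeating it. Prescribed orders arise in temporal networks. In discrete time, with new parameters at each step, the generic reachable dimension is a maximum flow [10], and it depends on the order [11]. In continuous time, graph-theoretic bounds are available for independently parametrized snapshots [12]. In the model of [2], [4], a mode has the same parameters at every visit, so this independence is absent. We are not aware of an earlier characterization of the sequences that work for all systems.

The paper makes four contributions: (*i*) we determine, for every mode sequence, the least generic reachable dimension among structurally controllable systems with $n$ states, and thereby characterize the $n$-universal sequences; (*ii*) we show that $2n-1$ arbitrarily ordered rounds suffice for every controllable numerical system and almost all dwell times, which is sharp for at least three modes; (*iii*) we show that, with four modes, the characterization in (*i*) does not extend to numerical systems; and (*iv*) we prove that testing universality is coNP-complete when the number of modes is unbounded.

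Section II states the problem, and Section III collects terminology and elementary facts. Section IV contains the results and their proofs. Section V revisits the example of [4], and Section VI lists the questions that remain.

## II. Problem Statement

Consider the system

$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^n,\tag{1}$$

where $\sigma$ takes values in $\mathbb M=\{1,\dots,m\}$ and $m\ge2$. It is *controllable* if any state can be steered to any other by some switching signal and input. A *pattern* $(\bar A,\bar B)$ declares each entry of each $A_c$ and $B_c$ to be either zero or free. A *realization* assigns arbitrary real values to the free entries. The pattern is *structurally controllable* if it has a controllable realization.

A *mode sequence*, or *word*, is a list $w=w_1\cdots w_L$ of elements of $\mathbb M$. Let $\mathcal W_c=\operatorname{im}[B_c,A_cB_c,\dots,A_c^{n-1}B_c]$. For $t\in\mathbb R^L$, define

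$$\mathcal R_0(t)=\{0\},\qquad \mathcal R_k(t)=e^{t_kA_{w_k}}\mathcal R_{k-1}(t)+\mathcal W_{w_k}.\tag{2}$$

If the dwell times $t_k$ are positive, then $\mathcal R_L(t)$ is the set reachable from the origin along $w$. Set

$$d(w;A,B)=\max_{t\in\mathbb R^L}\dim\mathcal R_L(t),$$

and let $d(w;\bar A,\bar B)$ be the maximum of $d(w;A,B)$ over all realizations.

The space $\mathcal R_L(t)$ is the column space of a matrix that is analytic in $(A,B,t)$. Hence these maxima are attained for almost all dwell times and almost all realizations. In particular, zero dwell times may be used to prove lower bounds. Moreover, $d(w;A,B)$ is lower semicontinuous in $(A,B)$ and invariant under a common change of state coordinates.

We say that $w$ is **$n$-universal** if $d(w;\bar A,\bar B)=n$ for every structurally controllable pattern with $n$ states, mode set $\mathbb M$ and any number of inputs.

$\mathcal P_1$ Given $w$ and $n$, determine the minimum of $d(w;\bar A,\bar B)$ over these patterns. In particular, characterize the $n$-universal sequences. ○

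## III. Preliminaries and Terminology

Define $\mathcal V_0=\{0\}$ and $\mathcal V_{j+1}=\mathcal V_j+\sum_c(\operatorname{im}B_c+A_c\mathcal V_j)$. System (1) is controllable if and only if $\mathcal V_j=\mathbb R^n$ for some $j$ [1]. In that case, $\dim\mathcal V_j\ge\min\{j,n\}$ for all $j$.

The *digraph* of a pattern has a vertex for each state and an *input* vertex for each column of each $B_c$. A free entry $[A_c]_{y'y}$ gives an edge $y\to y'$ of *color* $c$. A free entry in row $y$ of $B_c$ gives an edge of color $c$ from the corresponding input to $y$. The value of an entry is the *weight* of its edge.

**Theorem 1** ([2]; see also [3], [4]). *A pattern is structurally controllable if and only if:*

(i) *every state can be reached from an input in the digraph;*

(ii) *there is a set $M$ of edges such that exactly one edge of $M$ enters each state, and no two edges of $M$ have both the same tail and the same color.* ◇

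Condition (ii) is the matching form of the requirement that $[\bar A_1,\dots,\bar A_m,\bar B_1,\dots,\bar B_m]$ have generic rank $n$.

For words $v=v_1\cdots v_q$ and $w$, write $v\preceq w$ if $v_i=w_{k_i}$ for some $k_1\le\dots\le k_q$. Equivalently, $v$ becomes a subsequence of $w$ once its equal adjacent letters are merged.

**Definition 1.** *A* path word of order $r\ge1$ *is a word $c_{h_1}c_{h_2}\cdots c_{h_{2r-1}}$, where the colors $c_1,c_2,\ldots\in\mathbb M$ are arbitrary and the* heights *$h_i$ are positive integers with*

$$h_1=h_{2r-1}=1,\qquad |h_{i+1}-h_i|=1.$$

*We denote by $\rho(w)$ the largest $r$ such that $v\preceq w$ for every path word $v$ of order $r$. If there is no such $r$, then $\rho(w)=0$.* ◇

The path words of order two have the form $aba$, and those of order three have the form $ababa$ or $abcba$. Every path word extends to one of the next order by appending $c_2c_1$. Hence $v\preceq w$ for all path words of order at most $\rho(w)$.

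**Lemma 1.** *Let $w$ be a word and $\Phi_1,\dots,\Phi_q\subseteq\mathbb M$. Exactly one of the following holds:*

(a) *there are $k_1\le\dots\le k_q$ with $w_{k_i}\in\Phi_i$ for all $i$;*

(b) *$w=w^1\cdots w^q$, where each possibly empty factor $w^i$ has no letter in $\Phi_i$.* ◇

**Proof:** If both hold, then by induction $k_i$ lies beyond $w^1\cdots w^i$, which is impossible for $i=q$. Now take for $w^i$, successively, the longest prefix of the remaining word that avoids $\Phi_i$. If nothing remains at the end, then (b) holds. Otherwise, the first letters of the successive remainders give (a). ∎

For fixed $n$ and $\Phi\subsetneq\mathbb M$, let the *block* $Z(\Phi)$ be the list of the modes outside $\Phi$, repeated $2n-1$ times.

**Lemma 2.** *Let $\Phi_1,\dots,\Phi_q\subsetneq\mathbb M$, with consecutive sets disjoint, and let $v$ have length $2n-1$. Then $v\not\preceq Z(\Phi_1)\cdots Z(\Phi_q)$ if and only if there are $k_1<\dots<k_q$ with $v_{k_i}\in\Phi_i$ for all $i$.* ◇

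**Proof:** We have $v\preceq Z(\Phi_1)\cdots Z(\Phi_q)$ exactly when $v=v^1\cdots v^q$ with each $v^i$ avoiding $\Phi_i$. Apply Lemma 1 to $v$. Disjointness makes the inequalities strict. ∎

## IV. Main Results

We solve $\mathcal P_1$ in three steps. First, we show that every structurally controllable pattern has a forest among its limits (Theorem 2). Second, we bound the reachable dimension of a forest by moving tokens, and extract a path word from any failure to fill the forest (Lemmas 3 and 4). Third, we show that paths attain the resulting bound (Lemma 5). We then turn to numerical systems and to computational complexity.

A *string* $p=\iota c_1\cdots c_k$ consists of an input $\iota$ followed by $k\ge0$ modes. The *response* $F$ of a system assigns to $\iota$ the corresponding input column, and satisfies $F(pc)=A_cF(p)$. We regard $F$ as a list of $n$ *rows*, each a real function on strings. The indicator function of $p$ is denoted by $\delta_p$.

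A *forest* is a finite set $T$ of strings that contains the nonempty prefixes of its elements. Its *roots* are its inputs, and $p$ is the *parent* of $pc$. The string $pc$ has color $c$, and a root has the color of the mode to which it belongs. The *forest system* on $\mathbb R^T$ has input columns $e_\iota$ and dynamics $A_ce_p=e_{pc}$, where $e_p=0$ for $p\notin T$. Its rows are $(\delta_p)_{p\in T}$.

Such forests index the cells of noncommutative Hilbert schemes [13]. What we need is that a forest system can be approached without leaving the pattern, up to a change of coordinates.

**Theorem 2.** *If a pattern with $n$ states satisfies conditions* (i) *and* (ii) *of Theorem 1, then some forest system with $n$ states is a limit of systems similar to realizations of the pattern.* ◇

**Proof:** Let $\mathcal F$ be the closure, under pointwise convergence, of the set of all $GF$, where $G$ is invertible and $F$ is the response of a realization. Thus $\mathcal F$ is closed under limits and invertible row operations. We will replace the rows by indicator functions in stages.

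A *stage* consists of a forest $T$, a set $Y$ of states with $|T|+|Y|=n$, a set $E$ of edges between states in $Y$, and a finite list $\Sigma$ of *sources*. A source is a pair $(p,z)$ of a string and a state $z\in Y$. Given weights on $E$ and $\Sigma$, define

$$g_y=\sum(\text{source weight})(\text{product of edge weights})\,\delta_{pc_1\cdots c_k},\qquad y\in Y.$$

The sum runs over all sources $(p,z)$ and all walks in $E$ from $z$ to $y$, and $c_1,\dots,c_k$ are the colors of the walk. It is finite at each string. We require that:

(a) $E$ contains the edge of $M$ entering each state in $Y$;

(b) every state in $Y$ can be reached in $E$ from a source, and $T$ contains the proper nonempty prefixes of each source string;

(c) for all weights, the list $\big((\delta_p)_{p\in T},(g_y)_{y\in Y}\big)$ belongs to $\mathcal F$.

We repeatedly use two properties of walks in $M$. Such a walk is determined by its end and its length, and also by its start and its colors.

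*Initial stage.* Let $D$ be the set of states reachable from the inputs through $M$. Each $y\in D$ is reached by a unique such walk. Let $p_y$ be its input followed by the colors of its edges between states. These strings are distinct and form a forest $T$. Give weight one to the edges of $M$ with head in $D$, and weight zero to all other edges with head in $D$. The row of each $y\in D$ is then $\delta_{p_y}$.

Let $Y$ consist of the other states, and $E$ of the edges between them. An edge from an input $\iota$ to $z\in Y$ becomes the source $(\iota,z)$. An edge of color $c$ from $y\in D$ to $z\in Y$ becomes the source $(p_yc,z)$. Conditions (a)–(c) hold.

*Reduction.* Suppose that $Y\neq\emptyset$. Choose a source $(p,z)$ and give it weight one. Now let $D$ be the set of states reachable from $z$ in $M\cap E$, including $z$. For $y\in D$, let $s_y$ be the color word of the shortest such walk. The words $s_y$ are distinct.

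*Case 1: $z$ lies on no cycle of $M$.* Take nonzero weights on $M\cap E$, and let $\alpha_y\ne0$ be the weight of the unique walk in $M$ from $z$ to $y\in D$. Multiply by $\varepsilon$ the weights of all other sources and of all edges in $E\setminus M$ with tail in $D$.

Let $E^0$ be $E$ without those edges. Let $\Sigma^0$ consist of the other sources and, for each removed edge $y\to y'$ of color $c$, a source $(ps_yc,y')$. The weight of this source is $\alpha_y$ times the original weight of the edge, and is therefore arbitrary. Let $g^0$ be defined by $E^0$ and $\Sigma^0$. Grouping walks by their power of $\varepsilon$ gives, pointwise,

$$g_y=\begin{cases}\alpha_y\delta_{ps_y}+\varepsilon g_y^0+O(\varepsilon^2),&y\in D,\\ \varepsilon g_y^0+O(\varepsilon^2),&y\notin D.\end{cases}$$

Let $D'=\{y\in D:ps_y\notin T\}$. For $y\in D'$, divide the row by $\alpha_y$. For $y\in D\setminus D'$, subtract $\alpha_y$ times the existing row $\delta_{ps_y}$ and divide by $\varepsilon$. For $y\notin D$, divide by $\varepsilon$. As $\varepsilon\to0$, the rows tend to $\delta_{ps_y}$ for $y\in D'$ and to $g_y^0$ otherwise.

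The new stage has the forest $T'=T\cup\{ps_y:y\in D\}$, the states $Y'=Y\setminus D'$, and the restrictions of $E^0$ and $\Sigma^0$ to $Y'$. Since $T$ is closed under prefixes, no edge of $E^0$ leaves $D'$. Hence (a) holds, and the restriction does not affect walks that end in $Y'$. This proves (c), with zero weights obtained as limits.

For (b), consider a walk from an old source to a state outside $D$. Either it avoids $D$, or its last exit from $D$ gives a new source. The states in $D$ are then reached through the edge of $M$ entering $z$, whose tail is outside $D$. The prefix condition holds by the definition of $T'$.

*Case 2: $z$ lies on a cycle of $M$.* Let $\ell$ be the color word of this cycle, read from $z$. Give weight $\varepsilon$ to the edge of $M$ entering $z$, and weight one to the other edges of $M$ with head in $D$. Give weight zero to all other edges with head in $D$ and to all other sources in $D$. Then

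$$g_y=\sum_{j\ge0}\varepsilon^j\delta_{p\ell^js_y},\qquad y\in D,$$

and the strings $p\ell^js_y$ are pairwise distinct. Let $j_y$ be the least $j$ with $p\ell^js_y\notin T$. Subtract the earlier terms, which are multiples of existing rows, and divide by $\varepsilon^{j_y}$. As $\varepsilon\to0$, the row tends to the indicator of $p\ell^{j_y}s_y$. Add these $|D|$ strings to $T$ to obtain $T'$. It contains $p\ell^js_y$ for all $j\le j_y$.

To see that $T'$ is a forest, let $y'\to y$ be the edge of $M$ entering $y$. If $y\ne z$, the parent of $p\ell^js_y$ is $p\ell^js_{y'}$, so $j_{y'}\ge j_y$ because $T$ is a forest. If $y=z$ and $j\ge1$, the parent is $p\ell^{j-1}s_{y'}$, so $j_{y'}\ge j_z-1$. The parent of $p$, if any, lies in $T$ by (b). In each case, the parent of an added string belongs to $T'$.

Let $Y'=Y\setminus D$ and keep the edges and sources within $Y'$. Replace each edge of color $c$ from $y\in D$ to $y'\in Y'$ by the source $(ps_yc,y')$ with the same weight. As $\varepsilon\to0$, the rows of $Y'$ tend to the rows defined by these data, which proves (c). Condition (a) holds because no edge of $M\cap E$ leaves $D$. Condition (b) follows by taking last exits from $D$.

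*Conclusion.* Both cases decrease $|E\setminus M|+|\Sigma|$, so we reach a stage with $Y=\emptyset$. Hence there are systems $(A^{(k)},B^{(k)})$, similar to realizations, whose responses $F^{(k)}$ converge to that of a forest system with $|T|=n$. In particular, their input columns converge. Since $[F^{(k)}(p)]_{p\in T}\to I$ and

$$A_c^{(k)}\,[F^{(k)}(p)]_{p\in T}=[F^{(k)}(pc)]_{p\in T},$$

the matrices $A_c^{(k)}$ also converge to those of the forest system. ∎

Next, we place tokens on a forest $T$, at most one per vertex. A *$c$-move* either creates a token at an empty root of color $c$, or moves a token to an empty child of color $c$. Let $U_0=\emptyset$. Let $U_k$ be the occupied set obtained from $U_{k-1}$ by making $w_k$-moves until none is possible.

The result does not depend on the order of the moves. Indeed, $T$ is partitioned into maximal *$c$-chains* $p,pc,pc^2,\dots$. The $c$-moves fill the chains that start at a root of color $c$, and push the tokens of every other chain to its far end.

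**Lemma 3.** *The forest system satisfies $d(w;A,B)\ge|U_L|$.* ◇

**Proof:** Let $\mathcal G_k$ be the set of limits, in the Grassmannians, of subspaces contained in spaces $\mathcal R_k(t)$. It is closed under limits and under passing to subspaces. We show by induction that the coordinate subspace $\mathbb R^{U_k}$ belongs to $\mathcal G_k$. The case $k=0$ is trivial.

Let $c=w_k$. Then $\mathcal W_c=\mathbb R^C$, where $C$ is the union of the $c$-chains that start at roots of color $c$. The subspace $\mathbb R^{U_{k-1}\setminus C}$ belongs to $\mathcal G_{k-1}$ and meets $\mathcal W_c$ trivially. Direct sums vary continuously and $\mathcal W_c$ is $A_c$-invariant, so (2) gives

$$e^{\tau A_c}\,\mathbb R^{U_{k-1}\cup C}\in\mathcal G_k\qquad\text{for all }\tau.$$

This space is a direct sum over the $c$-chains, on each of which $A_c$ is a nilpotent Jordan block. Each summand has Plücker coordinates polynomial in $\tau$, so it converges as $\tau\to\infty$. Its limit is invariant under every $e^{sA_c}$, hence under $A_c$. A nilpotent Jordan block has only one invariant subspace of each dimension, namely the one supported at the far end of the chain. The limit of the whole space is therefore $\mathbb R^{U_k}$. ∎

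The tokens follow an exclusion rule. The next procedure traces their obstructions backwards in time, in the spirit of the correspondence between exclusion on a line and last-passage percolation [14]. A vertex is *unsaturated at time $k$* if it or one of its descendants is outside $U_k$. Tokens never leave a subtree, so such a vertex is also unsaturated at all earlier times.

---

**ALGORITHM 1**

**Input:** A forest $T$ and a word $w$ with $U_L\ne T$.

**Output:** A path word $v$ with $v\not\preceq w$.

**Step 1.** Choose a root $p_1$ that is unsaturated at time $L$, and set $(k,j)=(L,1)$. Throughout, $c_j$ denotes the color of $p_j$.

**Step 2.** While $k\ge1$, apply the appropriate rule.

- (R1) If $c_j\ne w_k$, decrease $k$ by one.
- (R2) If $c_j=w_k$ and $p_j\in U_k$, choose a child $p_{j+1}$ of $p_j$ that is unsaturated at time $k$, unless $p_{j+1}$ is already defined. Then increase $j$ by one.
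- (R3) If $c_j=w_k$ and $p_j\notin U_k$, decrease $j$ by one.

**Step 3.** Decrease $j$ in unit steps to $1$. Return the colors $c_j$ of the successive values of $j$ in Steps 1–3, in reverse order.

---

**Lemma 4.** *Algorithm 1 is correct, and its output has order at most $|U_L|+1$. Consequently, $|U_L|\ge\min\{|T|,\rho(w)\}$ for every forest $T$ and word $w$.* ◇

**Proof:** All chosen vertices remain unsaturated as $k$ decreases. In (R2), the vertex $p_j$ is occupied, so it has an unsaturated child. In (R3), no $w_k$-move is possible in $U_k$, so $j>1$ and $p_{j-1}\notin U_k$.

Consider the nonnegative integer

$$\big|U_k\setminus\{p_1,\dots,p_{j-1}\}\big|,$$

which initially equals $|U_L|$. Rule (R2) lowers it by one, and (R3) leaves it unchanged. Rule (R1) cannot raise it, because tokens never leave $T\setminus\{p_1,\dots,p_{j-1}\}$ in forward time. Thus (R2) is applied at most $|U_L|$ times, and (R3) no more often. The algorithm therefore terminates and returns a path word $v$ of order at most $|U_L|+1$.

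Let $h_1=1,h_2,\dots,h_q$ be the successive values of $j$ before Step 3. The letters passed by (R1) at the $i$th value differ from $c_{h_i}$. Hence $w=w^q\cdots w^1$ with $w^i$ avoiding $c_{h_i}$. By Lemma 1, $c_{h_q}\cdots c_{h_1}\not\preceq w$. This word is a suffix of $v$, so $v\not\preceq w$ and $\rho(w)\le|U_L|$. ∎

For the converse, the *path pattern* with colors $c_1,\dots,c_n$ has as its only free entries $[B_{c_1}]_{1,1}$ and $[A_{c_h}]_{h,h-1}$, $2\le h\le n$. It is structurally controllable. We use the classical fact that nonnegative bidiagonal matrices do not increase the number of sign changes [15].

**Lemma 5.** *If $\rho(w)<n$, then some path pattern with $n$ states satisfies $d(w;\bar A,\bar B)\le\rho(w)$. Moreover, each of its realizations has an open orthant in which no point is reachable from the origin along $w$, whatever the nonnegative dwell times.* ◇

**Proof:** Let $r=\rho(w)$, and choose a path word $c_{h_1}\cdots c_{h_{2r+1}}\not\preceq w$. Its heights are at most $r+1\le n$. Take a path pattern with these colors and any realization of it. After changing the signs of some coordinates, all the $A_c$ are nonnegative. By Lemma 1, $w=w^1\cdots w^{2r+1}$ with $w^i$ avoiding $c_{h_i}$.

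Let $\operatorname{alt}(y)$ be the greatest length of a subsequence of nonzero entries of $y$ with alternating signs. Adding a nonnegative multiple of $y_j$ to $y_{j+1}$ does not increase it, because the new entry is zero or has the sign of one of the two old entries. If $N$ is nonnegative and supported on the subdiagonal, then $I+\theta N$ is a product of such operations for $\theta\ge0$. Since $e^{\tau N}=\lim_k(I+\tau N/k)^k$ and $\operatorname{alt}$ is lower semicontinuous, $\operatorname{alt}(e^{\tau N}y)\le\operatorname{alt}(y)$ for $\tau\ge0$.

Along a trajectory from the origin, follow the quantity $\operatorname{alt}(x_{h_i},\dots,x_n)$ during the factor $w^i$. Mode $c_{h_i}$ is absent, so in each mode of this factor these coordinates obey an autonomous equation $\dot y=Ny$ as above. Hence the quantity does not increase within a factor. Between factors, it does not increase when the height rises, and it increases by at most one when the height falls. The height falls $r$ times, so every final state satisfies $\operatorname{alt}(x)\le r$.

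This excludes the orthants of alternating sign. Also, a subspace of dimension $r+1$ projects onto some $r+1$ coordinates, and therefore contains a vector with $\operatorname{alt}>r$. Hence $\dim\mathcal R_L(t)\le r$ for all positive $t$. ∎

We can now solve $\mathcal P_1$.

**Theorem 3.** *For every mode sequence $w$ and every $n\ge1$,*

$$\min_{(\bar A,\bar B)}d(w;\bar A,\bar B)=\min\{n,\rho(w)\},$$

*where $(\bar A,\bar B)$ ranges over the structurally controllable patterns with $n$ states. The minimum is attained by a path pattern. In particular, $w$ is $n$-universal if and only if $v\preceq w$ for every path word $v$ of order $n$.* ◇

**Proof:** Given a structurally controllable pattern, take the forest system of Theorem 2. By Lemmas 3 and 4, its value of $d$ is at least $\min\{n,\rho(w)\}$. Lower semicontinuity and invariance under similarity give the same bound for the pattern. If $\rho(w)<n$, then Lemma 5 provides a path pattern that attains the bound. Otherwise every path pattern attains it. ∎

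**Remark 1.** If $\rho(w)\ge n$, then imposing $w$ changes neither the feasible set nor the solutions of the minimum controllability problem in [4]. If $\rho(w)<n$, then some optimal design with a single dedicated actuator fails along $w$. By Lemma 5, it fails even if the dwell times may depend on the target state. ◇

**Corollary 1.** *An $n$-universal sequence has length at least $mn$. Those of length $mn$ are exactly the $m!$ words $\pi^n$, where $\pi$ lists each mode once.* ◇

**Proof:** An $n$-universal sequence contains $(ab)^{n-1}a$ for all $a\ne b$, so each mode occurs at least $n$ times. If each occurs exactly $n$ times, then all other modes occur between consecutive occurrences of $a$. Any $m$ consecutive letters are then distinct, so $w=\pi^n$.

Conversely, a closed walk crosses each edge of a path equally often in both directions. Thus a path word $v$ of order $n$ has at most $n-1$ positions where $v_{i+1}$ strictly precedes $v_i$ in $\pi$. Cutting at these positions gives $v\preceq\pi^n$. ∎

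We now consider all controllable systems, rather than generic realizations. A *round* is a word in which every mode occurs.

**Theorem 4.** *If* (1) *is controllable and $w$ is a concatenation of $\kappa$ arbitrary rounds, then*

$$d(w;A,B)\ge\min\{n,\lceil\kappa/2\rceil\}.$$

*In particular, $2n-1$ rounds ensure controllability for almost all dwell times. For $m\ge3$ and $n\ge2$, some concatenation of $2n-2$ permutations of $\mathbb M$, with no equal adjacent letters, is not $n$-universal.* ◇

**Proof:** Let $D(i,j)$ be the maximum over the dwell times of $\dim(\mathcal R+\mathcal V_j)$, where $\mathcal R$ is the space (2) after $i$ rounds. It is nondecreasing in $j$, and also in $i$, since dwell times may be zero. We prove by induction on $i$ that

$$D(i,j)\ge\min\{n,\lceil(i+j)/2\rceil\}\qquad\text{for all }j\ge0.\tag{3}$$

The case $i=0$ follows from $\dim\mathcal V_j\ge\min\{j,n\}$.

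Suppose that (3) holds for $i$ but fails at $(i+1,j)$. Then $i+j=2q$ for an integer $q<n$, and $D(i,j)=D(i+1,j)=q$. By (3), $D(i,j+1)>q$, and $D(i,j-1)=q$ if $j\ge1$. Fix generic dwell times in the first $i$ rounds, so that $\mathcal R$ attains these values. Then $\mathcal V_{j+1}\not\subseteq\mathcal R+\mathcal V_j$.

In the next round, give dwell time $\tau$ to one visit of a mode $c$, and zero to all other visits. The new space contains $e^{\tau A_c}\mathcal R+\operatorname{im}B_c$. If $j=0$, choose $c$ with $\operatorname{im}B_c\not\subseteq\mathcal R$ and $\tau=0$. This gives $D(i+1,0)>q$, a contradiction.

If $j\ge1$, then $\mathcal R+\mathcal V_{j-1}=\mathcal R+\mathcal V_j$, so $\mathcal V_j=\mathcal V_{j-1}+(\mathcal R\cap\mathcal V_j)$. Since $\operatorname{im}B_c+A_c\mathcal V_{j-1}\subseteq\mathcal V_j$ for all $c$, there are a mode $c$ and a vector $x\in\mathcal R\cap\mathcal V_j$ with $A_cx\notin\mathcal R+\mathcal V_j$. The space $e^{\tau A_c}\mathcal R+\mathcal V_j$ contains $(e^{\tau A_c}x-x)/\tau$, which tends to $A_cx$ as $\tau\to0$. It also contains $q$ vectors that tend to a basis of $\mathcal R+\mathcal V_j$. Its dimension therefore exceeds $q$ for small $\tau\ne0$, again a contradiction. This proves (3), and $j=0$ gives the stated bound.

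For sharpness, let $\gamma=3\,4\cdots m$ and $w=(\gamma\,2\,1\,\gamma\,1\,2)^{n-1}$. Deleting the letters of $\gamma$ and merging repetitions leaves $2(12)^{n-1}$. Hence $(12)^{n-1}1\not\preceq w$, and Theorem 3 applies. ∎

Thus structural and numerical controllability require the same number of arbitrary rounds. Nevertheless, they are not preserved by the same sequences.

**Theorem 5.** *Let $m=4$ and $n\ge6$. There are an $n$-universal sequence $w$ and a controllable system with $n$ states such that*

$$d(w;A,B)\le4\lceil(2n-1)/9\rceil+3.$$

*This is less than $n$ for $n=32$ and for all $n\ge56$.* ◇

**Proof:** Let $N=\lceil(2n-1)/9\rceil$ and $\xi=(1\,4\,2\,4\,3\,4\,3\,4)^N1$. Obtain $w$ by replacing each letter $c$ of $\xi$ with the block $Z_c=Z(\{c\})$.

*Universality.* Suppose that $v\not\preceq w$ for a path word $v$ of order $n$. By Lemma 2, $\xi$ is a subsequence of $v$. Thus $v$ contains at least $4N$ letters $4$. Deleting all of them leaves a word $v'$ that has $(1233)^N1$ as a subsequence.

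For a word $y$ over $\{1,2,3\}$, let $\omega(y)$ be the sum of the differences $y_{i+1}-y_i$, each reduced modulo $3$ to $\{-1,0,1\}$. The word $v'$ is read along a closed walk, with pauses, on the path formed by the heights whose color is not $4$. Opposite crossings cancel, so $\omega(v')=0$. On the other hand, $\omega((1233)^N1)=3N$, and inserting a letter changes $\omega$ by at most three. Hence $v'$ has length at least $5N+1$. This gives $2n-1\ge9N+1$, a contradiction. By Theorem 3, $w$ is $n$-universal.

*The system.* Let $B_3=e_1$ and $B_1=B_2=B_4=0$. Let the nonzero columns of the $A_c$ be given by

$$\begin{aligned}A_1&:\ e_2\mapsto e_3,\ e_4\mapsto e_5,&\qquad A_2&:\ e_2\mapsto e_4,\ e_3\mapsto e_5,\\ A_3&:\ e_i\mapsto e_{i+1}\quad(6\le i<n),&\qquad A_4&:\ e_1\mapsto e_2,\ e_5\mapsto e_6.\end{aligned}$$

This system is controllable, and $\mathcal W_3=\langle e_1\rangle$. Differentiation shows that the flows of modes $1,2,4$ preserve the subspace $\mathcal H=\langle e_1,\dots,e_6\rangle$ and the nondegenerate form $Q=x_1x_6-x_2x_5+x_3x_4$ on it.

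Call a three-dimensional subspace of $\mathcal H$ *isotropic* if $Q$ vanishes on it. Such subspaces fall into two families, and a continuous motion cannot change the family. Two of them lie in the same family exactly when their intersection has odd dimension (apply [16, Theorem 22.14] to their complexifications). In particular,

$$\mathcal K_1=\langle e_1,e_2,e_4\rangle\quad\text{and}\quad\mathcal K_2=\langle e_1,e_2,e_3\rangle$$

lie in opposite families.

Fix the dwell times. We carry an isotropic subspace $\mathcal K$ along the unforced flow and follow $\dim(\mathcal R+\mathcal K)$, where $\mathcal R$ is the current space (2). This dimension and the family of $\mathcal K$ are unchanged in the following situations.

- During $Z_c$ for $c\in\{1,2\}$, if $\mathcal K=\mathcal K_c$. This subspace contains $e_1$ and is invariant under the modes of the block.
- During $Z_3$, for any $\mathcal K$, since there is no input.
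- During $Z_4$, if $e_1\in\mathcal K$. The flows of this block fix $e_1$, and $A_3$ vanishes on $\mathcal K\subseteq e_1^\perp=\langle e_1,\dots,e_5\rangle$. Thus $\mathcal K$ remains isotropic and contains $e_1$, in either direction of time.

Replacing $\mathcal K$ by $\mathcal K'$ raises the dimension by at most $3-\dim(\mathcal K\cap\mathcal K')$. This cost is at most two within a family. It is one if the families are opposite and both subspaces contain $e_1$. Moreover, any $\mathcal K$ can be replaced at cost one by a subspace of the opposite family that contains $e_1$. Indeed, take $(\mathcal K\cap e_1^\perp)+\langle e_1\rangle$ if $e_1\notin\mathcal K$, and one of $\mathcal K_1,\mathcal K_2$ otherwise.

Start with $\mathcal K=\mathcal K_1$, so that the dimension is three, and treat each period of $\xi$ as follows.

1. Run $Z_1Z_4$, then replace $\mathcal K$ by $\mathcal K_2$, at cost one.
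2. Run $Z_2Z_4Z_3$, then pass to a subspace that contains $e_1$ and lies in the family of $\mathcal K_1$, at cost one.
3. Run $Z_4Z_3$, then pass to the subspace that the next block $Z_4$ carries to $\mathcal K_1$, at cost at most two. Run that block.

The final block $Z_1$ costs nothing. Hence $\dim\mathcal R_L(t)\le4N+3$ for all $t$. ∎

The criterion of Theorem 3 involves exponentially many words, which leads to our last problem.

$\mathcal P_2$ Given $\mathbb M$, $w$ and $n$, decide whether $w$ is $n$-universal. ○

**Theorem 6.** *Problem $\mathcal P_2$ is coNP-complete.* ◇

**Proof:** If $n$ exceeds the length of $w$, the answer is negative by Corollary 1. Otherwise, a path word $v\not\preceq w$ of order $n$, with its heights, certifies a negative answer. Hence $\mathcal P_2$ belongs to coNP.

We reduce the NP-complete hitting set problem [17] to the complement of $\mathcal P_2$. Given nonempty sets $S_1,\dots,S_q\subseteq\mathcal U$ and $1\le k\le|\mathcal U|$, it asks whether some set of at most $k$ elements meets every $S_i$. Take $\mathbb M=\mathcal U\cup\{0,\#\}$, with two new symbols, and $n=(q+2)(k+1)$. Let $\Phi_1,\Phi_3,\dots,\Phi_{2n-1}$ all equal $\{0\}$. Let $\Phi_2,\Phi_4,\dots,\Phi_{2n-2}$ be the list

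$$\mathcal U^{(k)},\ \{\#\},\ \mathcal U^{(k)},\ S_1,\ \mathcal U^{(k)},\ \dots,\ S_q,\ \mathcal U^{(k)},$$

where $\mathcal U^{(k)}$ stands for $k$ copies of $\mathcal U$. The word $w=Z(\Phi_1)\cdots Z(\Phi_{2n-1})$ has polynomial length. By Lemma 2 and Theorem 3, it fails to be $n$-universal exactly when some path word $v$ of order $n$ satisfies $v_i\in\Phi_i$ for all $i$.

In such a word, $\#$ occurs only at position $2k+2$, at a height $h\le2k+2$. The walk visits $h$ only once, so it never rises above $h$. The letters from $\mathcal U$ occupy even positions, hence even heights below $h$. There are at most $k$ such heights, and their colors meet every $S_i$.

Conversely, let $z_1,\dots,z_k$ meet every $S_i$, with repetitions allowed. Color the odd heights with $0$, height $2j$ with $z_j$ for $j\le k$, and height $2k+2$ with $\#$. Climb directly to $2k+2$, and stay below it thereafter. Between consecutive even positions, the height can stay fixed or change by two. Each stretch $\mathcal U^{(k)}$ therefore suffices to reach an element of the next $S_i$, and the last one suffices to return to the start. This gives the required path word. ∎

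## V. Illustrative Example

Consider the example of [4], with four states, three modes and free entries $[A_1]_{1,2}$, $[A_2]_{3,2}$ and $[A_3]_{4,4}$. The minimal solution found there has a single input $\iota$, which acts on $x_2$ and $x_4$ in mode 1. Denote its column by $b$.

In the proof of Theorem 2, the initial stage assigns the strings $\iota,\iota1,\iota2$ to $x_2,x_1,x_3$. It leaves the source $(\iota,x_4)$ on a loop of color 3, and Case 2 adds $\iota3$. The forest is therefore a root of color 1 with one child of each color.

Along $w=121312$, the numbers of tokens are $2,2,3,3,4,4$, so the design is generically controllable along $w$. Now consider the rearrangement $w'=121213$. During its first five visits, the state remains in $\langle b,e_1,e_3\rangle$, and the last visit has no input. Hence no realization is controllable along $w'$.

Order also matters when all modes are visited in rounds. For $n=m=3$, the sequence $123\,123\,123$ is universal by Corollary 1. The sequence $123\,132\,123$ is not, since it does not contain the path word $23232$. By the proof of Lemma 5, any three-state path with $c_1=2$ and $c_2=3$ has reachable dimension at most two along it.

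## VI. Conclusions and Further Research

We characterized the mode sequences that preserve structural controllability of all switched linear continuous-time systems with $n$ states. For every sequence, a path with one actuator is the worst case, and the obstructions are the words read along closed walks on paths. Testing for these obstructions is hard in general, whereas $2n-1$ rounds give a simple sufficient condition that also covers every controllable numerical system.

Two questions remain open. The first is to characterize the sequences that preserve controllability of every numerical system, for which Theorem 5 shows that path words are not the only obstructions. The second is the complexity of $\mathcal P_2$ for a fixed number $m\ge3$ of modes.

## References

[1] Z. Sun, S. S. Ge, and T. H. Lee, "Controllability and reachability criteria for switched linear systems," *Automatica*, vol. 38, 2002.

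[2] X. Liu, H. Lin, and B. M. Chen, "Structural controllability of switched linear systems," *Automatica*, vol. 49, pp. 3531–3537, 2013.

[3] Y. Zhang, Y. Xia, and A. Li, "Generalized cactus and structural controllability of switched linear continuous-time systems," arXiv preprint, 2023.

[4] S. Pequito and G. J. Pappas, "Structural minimum controllability problem for switched linear continuous-time systems," arXiv:1507.07207, 2015.

[5] B. Ramasubramanian et al., "Resilience to denial-of-service and integrity attacks: A structured systems approach," arXiv:2109.01224, 2021.

[6] G. Xie and L. Wang, "Necessary and sufficient conditions for controllability of switched linear systems," in *Proc. American Control Conference*, 2002.

[7] Z. Ji, L. Wang, and X. Guo, "On controllability of switched linear systems," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[8] P. Mason and A. Girard, "Controllable sequences of minimal length for discrete-time switched linear control systems," arXiv:2507.04731, 2025.

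[9] G. Xie, L. Wang, and Y. Wang, "Controllability of periodically switched linear systems with delay in control," in *Proc. MTNS*, 2002.

[10] M. Pósfai and P. Hövel, "Structural controllability of temporal networks," *New Journal of Physics*, vol. 16, 2014.

[11] Y. Zhang, A. Garas, and I. Scholtes, "Higher-order models capture changes in controllability of temporal networks," arXiv:1701.06331, 2017.

[12] Y. Zhang, Y. Xia, and L. Wang, "On the reachability and controllability of temporal continuous-time linear networks: A generic analysis," *Automatica*, 2024.

[13] M. Reineke, "Cohomology of noncommutative Hilbert schemes," *Algebras and Representation Theory*, vol. 8, 2005.

[14] K. Johansson, "Shape fluctuations and random matrices," *Communications in Mathematical Physics*, vol. 209, 2000.

[15] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[16] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

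[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
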